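# The Nonmonotonicity Index of a Line Search in Persistent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotonicity index of a line search is the fraction of accepted steps that the monotone test would have rejected. We find its almost sure limit for backtracking searches that store the accepted measurements, use a summable tolerance and face independent, non-vanishing noise. The results concern runs with bounded iterates and noise with a regular lower tail. The limit does not depend on the objective function, the directions or the noise level.

If the noise is unbounded below, the max rule with memory $M$ has index $\frac12-\frac1{M(M+1)}$ for every such distribution, and the average rule with weight $r$ has index $\frac r{1+r}$ for Gaussian noise. In a general class of rules whose reference values tend to $-\infty$, an index $I$ forces at least $e^{(1-2I)K-o(K)}$ measurements in $K$ iterations. The max rule attains this bound.

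If the noise is additive and bounded below, and the tolerance decays like a power, then the cost is polynomial and the index of both rules ($r<1$) lies strictly between $1/2$ and $1-1/e$. For the Li–Fukushima rule with uniform noise it equals $e^{-\gamma}$, where $\gamma$ is Euler's constant.

**Key words.** nonmonotone line search, noisy function, nonmonotonicity index, evaluation cost, Dickman distribution

**AMS subject classification.** 90C56, 65K05, 60F15

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}f(x) \tag{1}$$

when $f$ is known only through noisy measurements $F(x)$. Krejić, Lužanin, Nikolovski and Stojkovska [13] proposed to accept a step $\alpha_k$ along an arbitrary direction $d_k$ if

$$F(x_k+\alpha_kd_k)\le \overline F_k+\eta_k-\alpha_k^2\beta_k. \tag{2}$$

The tolerances $\eta_k$ are summable, as in Li and Fukushima [15]. The reference value $\overline F_k$ is a maximum of recent measurements, as in Grippo et al. [9], or an average, as in Zhang and Hager [19] and Cheng and Li [6].

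To see how often this freedom is used, the authors of [13] tabulate the nonmonotonicity index of Krejić and Krklec Jerinkić [12]. Their table is curiously regular. Across three directions and a hundredfold range of noise levels, all entries for the rules with memory lie between $0.26$ and $0.41$. The entries for the rule without memory fall as the noise grows. This raises the question studied here: *does the index have a limit, and what does it measure?*

The theory of noisy line searches concentrates on other tests. Berahas et al. [2, 3] relax the Armijo condition by a constant of the order of the noise; see also the survey [4]. In the stochastic nonmonotone direct search of Ding et al. [8], past values are resampled. For (2), the convergence theorem of [13] needs the noise to vanish faster than the steps. We know of no result on the limit of the index, or on the exact cost of backtracking with (2) when the noise persists.

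The closest earlier work concerns sequential selection. Krieger et al. [14] and Broder et al. [5] accept an observation if it beats the mean of those accepted before, and study the resulting waiting times. This is the average rule with $r=1$, a constant objective and no tolerance. Janson [11] treats rank-based rules. The overvaluation of stored noisy values is known from evolution strategies, Arnold and Beyer [1]. We also borrow the exponential representation of records [17], backward iteration of random maps [7], and the Dickman perpetuity [16, 18].

We show that the limiting index is determined by the rule and the lower tail of the noise alone. For the noise classes considered, and for the max rule or the average rule with $r<1$, it is below $1/2$ when the noise is unbounded below and above $1/2$ when it is bounded below. In the first case its distance from $1/2$ is a sharp lower bound on the exponential growth of the cost. All statements are asymptotic and are made on the event that the iterates are bounded, for which we give sufficient conditions. The algorithm is stated in Section 2 and analyzed in Section 3. Section 4 evaluates the limits for the rules tested in [13].

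## 2 Model algorithm

Each call of $F$ at $x$ returns a new random value. Given the past, its distribution function is $\Phi_x$, and $\Phi_x(t)$ is continuous in $(x,t)$. We write $F_k$ for the measurement stored at $x_k$.

**Model algorithm.** Given $x_0$, $\overline F_0=F_0=F(x_0)$, constants $D,\beta>0$, $\theta\in(0,1)$, and a summable deterministic sequence $\eta_k>0$.

Step 1. Choose $d_k$ with $\|d_k\|\le D$ and $\beta_k\in(0,\beta]$.

Step 2. Set $T_k=\overline F_k+\eta_k$.

Step 3. For $j=1,2,\dots$ choose $\alpha\in(0,\theta^{j-1}]$ and measure $F(x_k+\alpha d_k)$, until the result is at most $T_k-\alpha^2\beta_k$.

Step 4. Let $n_k$ be the number of trials, $\alpha_k$ the last step and $F_{k+1}$ the last measurement. Set $x_{k+1}=x_k+\alpha_kd_k$ and compute $\overline F_{k+1}$.

The choices in Steps 1 and 3 may depend on the past in any way, so finite difference directions and safeguarded interpolation are included. The *max rule* is

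$$\overline F_k=\max\{F_k,\dots,F_{\max\{k-M+1,0\}}\}. \tag{3}$$

The *average rule* with weight $r\in[0,1]$ is

$$\overline F_{k+1}=(1-q_k)T_k+q_kF_{k+1},\qquad q_k=1/Q_{k+1},\quad Q_{k+1}=rQ_k+1,\quad Q_0=1. \tag{4}$$

Here $q_k\to1-r$ and $q_k\ge\max\{1-r,1/(k+2)\}$. Both $M=1$ and $r=0$ give the Li–Fukushima rule. In arguments common to both rules we put $r=0$ for (3) and $M=1$ for (4).

More generally, a rule is *admissible* if $\overline F_{k+1}=\varphi_k(F_{k+1})$, where $\varphi_k$ is a nondecreasing function chosen before Step 3 and $t\le\varphi_k(t)\le T_k$ for $t\le T_k$. Rules (3) and (4) are admissible, and (4) remains so with variable weights.

The index and the cost of the first $K$ iterations are

$$I_K=\frac1K\#\{k<K:\ F_{k+1}>F_k-\alpha_k^2\beta_k\},\qquad N_K=\sum_{k<K}n_k. \tag{5}$$

Put $t_k=T_k-\alpha_k^2\beta_k$, $v_{k+1}=t_k-F_{k+1}\ge0$ and $S_k=\overline F_k+\sum_{j\ge k}\eta_j$. For every admissible rule,

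$$F_k\le\overline F_k\le T_k\le S_k,\qquad S_k-\alpha_k^2\beta_k-v_{k+1}\le S_{k+1}\le S_k. \tag{6}$$

For (3) and (4), respectively, we also have

$$S_{k+M}\le S_k-\min_{1\le i\le M}v_{k+i},\qquad S_{k+1}\le S_k-q_kv_{k+1}. \tag{7}$$

Let $\mathcal F_k$ be the history before Step 3 of iteration $k$. Let $\mathcal G_k$ contain in addition everything in that step except the value $F_{k+1}$.

**Lemma 2.1.** *Step 3 terminates almost surely. The variable $U_{k+1}=\Phi_{x_{k+1}}(F_{k+1})/\Phi_{x_{k+1}}(t_k)$ is uniform on $(0,1)$ and independent of $\mathcal G_k$.*

**Proof.** The acceptance probability of trial $j$ tends to $\Phi_{x_k}(T_k)\ge\Phi_{x_k}(F_k)>0$, so some trial is accepted. Condition on the history before trial $j$ and on its acceptance. The measurement then has its original continuous distribution, restricted to $(-\infty,t_k]$. Hence $U_{k+1}$ is uniform, whatever $j$ and the history are. ∎

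Consequently the $E_k=-\log U_k$ are independent standard exponential variables.

## 3 Convergence analysis

Write $H_x=-\log\Phi_x$ and $h_x=-H_x'$. We use the following assumptions on the noise.

**N1** Each $\Phi_x$ has a positive density on $\mathbb R$. The functions $\log h_x(t)$ and $\log(1+H_x(t))$ are Lipschitz in $(x,t)$ on every set $\{\|x\|\le R,\ t\le R\}$.

**N2** For some $\xi\ge0$, $\partial_t(1/h_x(t))\to-\xi$ as $t\to-\infty$, uniformly for bounded $x$.

**N3** $F(x)=f(x)+\delta$, where $f$ is locally Lipschitz and $\delta$ has a fixed continuous distribution. Moreover $\delta\ge\delta_-$, and $\mathbb P(\delta\le\delta_-+t)\sim c_0t^a$ as $t\downarrow0$, with $a,c_0>0$.

N2 is the von Mises condition [17]. For locally Lipschitz $f$, N1 and N2 hold for additive Gaussian, Laplace and logistic noise with $\xi=0$. They hold for Student noise with $\nu$ degrees of freedom with $\xi=1/\nu$. They also hold, with $\xi=0$, for the multiplicative Gaussian model $F=f\cdot(1+\varepsilon)$ tested in [13], provided $f>0$. Uniform and truncated Gaussian noise satisfy N3 with $a=1$.

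We use two standard facts [10, Theorem 2.18 and Corollary 2.3].

- *Martingale law.* If adapted variables have bounded conditional second moments, then the sum of the first $K$ differs from the sum of their conditional means by $o(K)$ almost surely.
- *Conditional Borel–Cantelli lemma.* Almost surely on the set where the conditional probabilities of adapted events are summable, only finitely many of the events occur.

The theorems are asserted on the event that $\{x_k\}$ is bounded. In their proofs we may therefore replace $\Phi_x$ by $\Phi_{P(x)}$, where $P$ is the projection onto a ball of radius $R$. This changes nothing on $\{\sup\|x_k\|\le R-D\}$, and $R$ is arbitrary. We also condition on $F_0$. Constants $c,C>0$ may depend on $R$ and $F_0$.

Let us begin with unbounded noise. Call a sequence $\{\epsilon_k\}$ *negligible* if $\sum_{k<K}|\epsilon_k|=o(K)$. Define

$$Y_k=H_{x_k}(F_k),\qquad \overline Y_k=H_{x_k}(\overline F_k),\qquad y_k=H_{x_{k+1}}(t_k).$$

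Then $\overline Y_k\le Y_k$ and $Y_{k+1}=y_k+E_{k+1}$.

**Lemma 3.1.** *Assume N1 and let the rule be admissible. The following hold almost surely on the event that $\{x_k\}$ is bounded and $\overline F_k\to-\infty$.*

*(i) The sequences $y_k-\overline Y_k$, $y_k-H_{x_{k+1}}(T_k)$, $\alpha_k(1+Y_{k+1})$ and, for each fixed $i\ge1$, $H_{x_{k+i}}(F_k)-Y_k$ are negligible.*

*(ii) $1-I_K=\frac1K\sum_{k<K}e^{\overline Y_k-Y_k}+o(1)$.*

*(iii) $\log n_k=\overline Y_k+o(k)$.*

**Proof.** By N1, for all $x,x'$ and all $t,t'\le S_0$ with $|t-t'|\le\beta+\sum_j\eta_j$,

$$\begin{gathered}h_x(t)\le Ch_{x'}(t'),\qquad 1+H_x(t)\le C(1+H_{x'}(t')),\\ |H_x(t)-H_{x'}(t')|\le C(1+H_{x'}(t'))(\|x-x'\|+|t-t'|).\end{gathered} \tag{8}$$

Let $\Psi_k=1+H_{x_0}(S_k)$, which increases to infinity on the given event. By (8), each trial of iteration $k$ is accepted with conditional probability at most $e^{1-c\Psi_k}$. Hence

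$$\mathbb E[(\Psi_k\alpha_k)^l\mid\mathcal F_k]\le\frac{\Psi_k^le^{1-c\Psi_k}}{1-\theta},\qquad l=1,2.$$

The right side is bounded and tends to zero, so $\Psi_k\alpha_k$ is negligible by the martingale law. Since $E_{k+1}=\int_0^{v_{k+1}}h_{x_{k+1}}(t_k-s)\,ds$, relations (6) and (8) give

$$\Psi_{k+1}-\Psi_k\le C\Psi_k\alpha_k+CE_{k+1}.$$

Thus $\Psi_k=O(k)$, and $\Psi_k\eta_k$ is negligible by Kronecker's lemma. By the Cauchy–Schwarz inequality, $\alpha_kE_{k+i}$ is negligible for each fixed integer $i$.

(i) By (8), the first two sequences are $O(\Psi_k(\alpha_k+\eta_k))$. Also $1+Y_{k+1}\le C\Psi_k+E_{k+1}$, which settles the third. The fourth is bounded in modulus by $C\sum_{j=k}^{k+i-1}(\Psi_j+E_k)\alpha_j$.

(ii) Put $Y_k'=H_{x_{k+1}}(F_k-\alpha_k^2\beta_k)$. As in (i), $Y_k'-Y_k$ is negligible. Given $\mathcal G_k$, iteration $k$ is not counted in (5) with probability $\exp(-\max\{Y'_k-y_k,0\})$. This differs from $e^{\overline Y_k-Y_k}$ by a negligible sequence, and the martingale law applies.

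(iii) Put $z_k=H_{x_k}(T_k)=\overline Y_k+o(k)$. Since $\Psi_k\theta^k\to0$, for large $k$ every trial with $j>k$ has acceptance probability between $e^{-z_k}/2$ and $2e^{-z_k}$. Given $\mathcal F_k$, the events

$$\{n_k>k+ke^{z_k}\},\qquad\{k<n_k\le k^{-2}e^{z_k}\},\qquad\{n_k\le k,\ z_k\ge\sqrt k\}$$

therefore have probabilities at most $e^{-(k-1)/2}$, $2k^{-2}$ and $Cke^{-c\sqrt k}$. Only finitely many occur, so eventually $z_k-\sqrt k\le\log n_k\le z_k+\log(2k)$. ∎

The next theorem ties the index to the cost for all admissible rules.

**Theorem 3.2.** *Assume N1 and let the rule be admissible. Almost surely on the event that $\{x_k\}$ is bounded and $\overline F_k\to-\infty$,*

$$-o(1)\le 1-2I_K\le\frac{\log N_K}{K}+o(1).$$

*For the max rule the second relation is an equality.*

**Proof.** Given $\mathcal G_k$, the value $F_{k+1}$ is a decreasing function of $E_{k+1}$. Hence $\overline Y_{k+1}-y_k$ is a nondecreasing function of $E_{k+1}$. By admissibility it lies between $H_{x_{k+1}}(T_k)-y_k$ and $E_{k+1}$. Denote its positive part by $\rho_k(E_{k+1})$. The function $\rho_k$ is $\mathcal G_k$-measurable and nondecreasing, and $0\le\rho_k(s)\le s$.

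By Lemma 3.1(i), the negative part is negligible and $\overline Y_K=\sum_{k<K}\rho_k(E_{k+1})+o(K)$. These sums are nondecreasing and $E_K=o(K)$. Since $\log N_K=\max_{k<K}\log n_k+O(\log K)$, parts (ii) and (iii) give

$$1-I_K=\frac1K\sum_{k<K}e^{\rho_k(E_{k+1})-E_{k+1}}+o(1),\qquad \log N_K=\sum_{k<K}\rho_k(E_{k+1})+o(K). \tag{9}$$

By the martingale law, each term may be replaced by its mean given $\mathcal G_k$.

Now let $\rho$ be nondecreasing with $0\le\rho(s)\le s$, and let $E$ be standard exponential. Up to a null set, $\{\rho(E)>u\}=\{E>s(u)\}$ for some $s(u)\in[u,\infty]$. Using $e^{\rho}=1+\int_0^\rho e^u\,du$ and $\mathbb E[e^{-E};E>s]=e^{-2s}/2$, we obtain

$$0\le 2\,\mathbb Ee^{\rho(E)-E}-1=\int_0^\infty e^{u-2s(u)}du\le\int_0^\infty e^{-s(u)}du=\mathbb E\rho(E).$$

Together with (9), this proves both inequalities. For the max rule, $\rho_k(s)=\min\{s,g_k\}$ for some $g_k\in[0,\infty]$. Then $s(u)\in\{u,\infty\}$, and equality holds. ∎

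Thus a subexponential cost forces $I_K\to1/2$. Moreover, no rule covered by the theorem attains the index of a max rule at a smaller exponential cost. We now compute the limits.

**Theorem 3.3.** *Assume N1. For rules (3) and (4), almost surely on the event that $\{x_k\}$ is bounded, $\overline F_k\to-\infty$ and the following hold.*

*(a) For the max rule,*

$$I_K\to\frac12-\frac1{M(M+1)},\qquad\frac{\log N_K}K\to\frac2{M(M+1)}.$$

*(b) For the average rule, if N2 also holds,*

$$I_K\to1-\int_0^1(1-r+ru^\xi)^{1/\xi}du,\qquad\frac{\log N_K}K\to\frac1\xi\int_0^1\log\big(r+(1-r)u^{-\xi}\big)du.$$

*For $\xi=0$ these limits are $r/(1+r)$ and $1-r$.*

**Proof.** Suppose that $S_k$ is bounded. Then $h_{x_{k+1}}$ is bounded on $[t_k-1,t_k]$, uniformly in $k$, so $E_{k+1}\ge1$ forces $v_{k+1}\ge c>0$. Almost surely, infinitely many disjoint blocks of $M$ consecutive indices have all $E_k\ge1$, and $\sum_k\mathbf 1\{E_{k+1}\ge1\}/(k+2)=\infty$. By (7), this contradicts the boundedness of $S_k$. Hence $\overline F_k\to-\infty$.

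(a) By Lemma 3.1(i),

$$Y_{k+1}=\min\{Y_k,\dots,Y_{k-M+1}\}+E_{k+1}+\epsilon_k$$

with $\epsilon_k$ negligible. This recursion is nonexpansive in the maximum norm. So $Y_k$ is within $o(k)$ of the solution $Y_k^0$ with $\epsilon_k\equiv0$, started from a window of $M$ additional independent standard exponentials.

Suppose that the window of $Y^0$ consists of a level $m$ plus $M$ independent standard exponentials. Its minimum exceeds $m$ by an exponential variable of mean $1/M$. The position $i$ of the minimum, counted from the oldest entry, is uniform on $\{1,\dots,M\}$. Independently of these two quantities, the other entries exceed the minimum by independent standard exponentials.

This minimum is used in exactly $i$ updates and then leaves the window. The window now consists of the departed minimum plus $M$ independent standard exponentials, so the situation repeats. The cycles are independent and identically distributed, with mean length $(M+1)/2$ and mean gain $1/M$. By the strong law, the window minimum divided by $k$ tends to $2/(M(M+1))$. The same is true of $\overline Y_k/k$, and (a) follows from Lemma 3.1(iii) and Theorem 3.2.

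(b) By N2, $h_x(t)/h_x(t-s/h_x(t))\to1+\xi s$ as $t\to-\infty$. Integration gives

$$H_x(t-s/h_x(t))-H_x(t)\to\ell(s):=\xi^{-1}\log(1+\xi s),$$

uniformly for bounded $x$ and bounded $s\ge0$, with $\ell(s)=s$ if $\xi=0$.

We have $\overline F_{k+1}=t_k-q_kv_{k+1}+(1-q_k)\alpha_k^2\beta_k$. By (8) and Lemma 3.1(i), the last term changes $\overline Y_{k+1}$ negligibly. Fix $A>0$. Along the indices with $E_{k+1}\le A$, we have $v_{k+1}h_{x_{k+1}}(t_k)=\ell^{-1}(E_{k+1})+o(1)$. Therefore

$$H_{x_{k+1}}(t_k-q_kv_{k+1})-y_k=\rho(E_{k+1})+o(1),$$

where

$$\rho(s)=\ell\big((1-r)\ell^{-1}(s)\big)=\xi^{-1}\log\big(r+(1-r)e^{\xi s}\big).$$

The left side and $\rho(E_{k+1})$ always lie in $[0,E_{k+1}]$. So the remaining indices contribute at most $\mathbb E[E;E>A]$ to the limiting average of their absolute difference. Letting $A\to\infty$ shows that $\rho_k(E_{k+1})-\rho(E_{k+1})$ is negligible. The two limits are then $1-\mathbb Ee^{\rho(E)-E}$ and $\mathbb E\rho(E)$ by (9). Substitute $u=e^{-E}$. ∎

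In the most common setting, boundedness of the iterates is automatic.

**Proposition 3.4.** *Let $F=f+\delta$ with $\delta\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Let $f\in C^1$ be bounded below, with $\|\nabla f(x)\|\le C(1+\|x\|)^m$. For rule (3), and for rule (4) with $r<1$, the iterates converge almost surely.*

**Proof.** Put $w_k=t_k-f(x_{k+1})$. The event $\{n_k\le k,\ w_k<-3\sigma\sqrt{\log k}\}$ has probability at most $k^{-7/2}$. So for large $k$, the case $n_k\le k$ implies $f(x_{k+1})\le S_0+3\sigma\sqrt{\log k}$. In the case $n_k>k$ we have $|f(x_{k+1})-f(x_k)|=O(k^m\theta^k)$, because $\|x_k\|=O(k)$. Hence $f(x_k)=O(\sqrt{\log k})$.

Suppose that $S_K\ge-K^{1/3}$. Then $|w_k|=O(K^{1/3})$ for $k<K$. The ratio of the Gaussian density to its distribution function at $u$ is $O(1+|u|)$, so $E_{k+1}\ge1$ forces $v_{k+1}\ge cK^{-1/3}$. By (7) and the strong law, $S_K\le S_0-cK^{2/3}$, a contradiction for large $K$.

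Thus $S_k<-k^{1/3}$ eventually. Since $f$ is bounded below, $\mathbb P(n_k\le k\mid\mathcal F_k)$ is summable. So $\alpha_k\le\theta^k$ for large $k$. ∎

Let us turn to noise that is bounded below. Here bounded level sets of $f$ suffice for bounded iterates, since $f(x_k)\le S_0-\delta_-$. The tolerance, which was negligible above, now sets the scale of the process.

Extend $\{U_k\}$ to an independent uniform sequence on $\mathbb Z$, put $W_k=U_k^{1/a}$, and consider

$$X_{k+1}=W_{k+1}(1+\overline X_k),\qquad \overline X_{k+1}=\begin{cases}\max\{X_{k+1},\dots,X_{k-M+2}\}&\text{for (3)},\\ r(1+\overline X_k)+(1-r)X_{k+1}&\text{for (4), } r<1.\end{cases} \tag{10}$$

The solution started from zero at time $-j$ increases with $j$. Its mean stays bounded, because

$$\overline X_{k+M}\le(M+\overline X_k)\max_{1\le i\le M}W_{k+i}$$

in the first case, and $\overline X_{k+1}=(r+(1-r)W_{k+1})(1+\overline X_k)$ in the second. From now on $(X_k,\overline X_k)$ denotes the limit as $j\to\infty$. It is an integrable, stationary and ergodic solution of (10), and it is a function of $W_k,W_{k-1},\dots$ Its law depends only on $a$ and the rule.

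**Theorem 3.5.** *Assume N3 and $\eta_k\sim\eta k^{-p}$ with $\eta>0$, $p>1$. Use rule (3), or rule (4) with $r<1$. Almost surely on the event that $\{x_k\}$ is bounded,*

$$I_K\to I:=\mathbb P(X_1>X_0),\qquad N_K\sim\frac{\mathbb E(1+\overline X_0)^{-a}}{c_0}\sum_{k<K}\eta_k^{-a}.$$

**Proof.** We may assume that $f$ is bounded and Lipschitz. Adding $\delta_-$ to $f$, we may also assume $\delta_-=0$. Let $\Phi$ be the distribution function of $\delta$. Put $\delta_k=F_k-f(x_k)$ and $w_k=t_k-f(x_{k+1})$, so that $U_{k+1}=\Phi(\delta_{k+1})/\Phi(w_k)$. All $F_k$ and $S_k$ lie in $[\inf f,S_0]$.

A sequence tends to zero *in density* if, for each $\varepsilon>0$, its modulus exceeds $\varepsilon$ only on a set of indices of density zero. By the ergodic theorem, this property survives multiplication by an integrable stationary sequence.

*Step 1: almost all iterations are regular.* Fix $0<\epsilon<\min\{1,p-1\}$. Let $J_k=O(\log k)$ be integers with $\theta^{J_k}\le k^{-p-1}$. Call $k$

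- *regular* if $w_k\le k^{-\epsilon}$ and $n_k>J_k$;
- of *type I* if $w_k\le k^{-\epsilon}$ and $n_k\le J_k$;
- of *type II* if $w_k>k^{-\epsilon}$.

At a regular index $\alpha_k\le k^{-p-1}$. Type I has probability at most $J_k\Phi(k^{-\epsilon})=O(k^{-a\epsilon}\log k)$.

By N3 there is $b\in(0,1)$ with $\Phi(w/2)\ge b\,\Phi(w)$ for all $w>0$. So $U_{j+1}<b$ implies $\delta_{j+1}<w_j/2$. Let $k$ be large and of type II. Suppose that $U_{k+1},\dots,U_{k+M}<b$ and that none of $k+1,\dots,k+M-1$ is of type I.

For $k\le j<k+M$, either $j$ is of type II and $f(x_{j+1})\le S_k-j^{-\epsilon}$, or $j$ is regular and $f(x_{j+1})\le f(x_j)+Ck^{-p-1}$. Therefore

$$f(x_{j+1})\le S_k-\tfrac12k^{-\epsilon},\qquad F_{j+1}\le\tfrac12(f(x_{j+1})+T_j)\le S_k-\tfrac14k^{-\epsilon}.$$

Since $\sum_{j\ge k}\eta_j=o(k^{-\epsilon})$, it follows that $S_k-S_{k+M}\ge ck^{-\epsilon}$. As $S_k$ is monotone and bounded, this happens for $O(K^\epsilon)$ indices in $[K,2K)$.

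The event that $k$ is of type II is independent of $U_{k+1},\dots,U_{k+M}$. So the expected number of such $k\in[K,2K)$ is at most

$$b^{-M}\,O(K^\epsilon+K^{1-a\epsilon}\log K).$$

Apply Markov's inequality and the Borel–Cantelli lemma along $K=2^i$. Almost surely, the number of irregular indices below $K$ is $O(K^{1-\epsilon'})$ for some $\epsilon'>0$. Consequently, for any fixed $B$ and $m_k=\lceil B\log k\rceil$, the set $\mathcal R$ of those $k$ for which all of $k-Mm_k,\dots,k$ are regular has density one.

*Step 2: comparison with (10).* For $k\in\mathcal R$, put

$$Z_j=\frac{F_j-f(x_k)}{\eta_k},\qquad\overline Z_j=\frac{\overline F_j-f(x_k)}{\eta_k}.$$

Uniformly for $k-Mm_k\le j\le k$, we have $\eta_j/\eta_k\to1$ and $f(x_{j+1})-f(x_k)=o(\eta_k)$. By N3, also $V_{j+1}:=\delta_{j+1}/w_j=W_{j+1}+o(1)$, and $0\le V_{j+1}\le1$. Thus

$$Z_{j+1}=V_{j+1}(1+\overline Z_j)+o(1),\qquad |Z_{j+1}-X_{j+1}|\le V_{j+1}|\overline Z_j-\overline X_j|+o(1)(1+\overline X_j).$$

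Let $\Delta_j=\max_{0\le i<M}|Z_{j-i}-X_{j-i}|$ for (3), and $\Delta_j=|\overline Z_j-\overline X_j|$ for (4). In both cases $\Delta_{j+1}\le\Delta_j+o(1)(1+\overline X_j)$.

Call a block of $M$ updates *good* if all its $W$'s are at most $1/2$. For large $k$ its $V$'s are then at most $3/4$. Apart from the additive errors, a good block multiplies $\Delta$ by at most $\kappa=1-(1-r)/4<1$. Count blocks backward from $k$, and let $\nu_i$ be the number of good ones among the first $i$. Then

$$\Delta_k\le\kappa^{\nu_{m_k}}\Delta_{k-Mm_k}+o(1)\Sigma_k,\qquad\Sigma_k=\sum_{i\ge1}\kappa^{\nu_{i-1}}\sum_{j=k-iM}^{k-(i-1)M-1}(1+\overline X_j).$$

The sequence $\Sigma_k$ is stationary. It is integrable because $\nu_{i-1}$ is independent of the inner sum and $\mathbb E\kappa^{\nu_i}$ decays geometrically.

Choose $B$ so that $\mathbb E\kappa^{\nu_{m_k}}\le k^{-p-3}$. Then almost surely $\kappa^{\nu_{m_k}}\le k^{-p-1}$ for large $k$. Also $\Delta_{k-Mm_k}=O(k^p)$, since the measurements are bounded and $\overline X_j=o(j)$. Hence, in density,

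$$\frac{T_k-f(x_k)}{\eta_k}-(1+\overline X_k)\to0,\qquad\frac{\delta_{k+1}}{\eta_k}-X_{k+1}\to0. \tag{11}$$

It follows that $(F_{k+1}-F_k+\alpha_k^2\beta_k)/\eta_k-(X_{k+1}-X_k)\to0$ in density. The law of $X_1-X_0$ has no atoms, so the ergodic theorem gives $I_K\to I$.

*Step 3: the cost.* Each trial with $j>J_k$ has acceptance probability between

$$\pi_k^\pm=\Phi(T_k-f(x_k)\pm Ck^{-p-1}).$$

Since $T_k-f(x_k)\ge\eta_k$, we have $\pi_k^-\ge c\eta_k^a$ for large $k$. Comparison with geometric variables shows that $\eta_k^an_k$ has bounded conditional second moments, and that

$$\frac{\mathbb P(n_k>J_k\mid\mathcal F_k)}{\pi_k^+}\le\mathbb E[n_k\mid\mathcal F_k]\le J_k+\frac1{\pi_k^-}.$$

By Step 1 and the martingale law, $\mathbb P(n_k\le J_k\mid\mathcal F_k)\to0$ in density. By (11), the bounded sequence $\eta_k^a\mathbb E[n_k\mid\mathcal F_k]-c_0^{-1}(1+\overline X_k)^{-a}$ then tends to zero in density. The ergodic theorem and the martingale law give

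$$\frac1K\sum_{k<K}\eta_k^an_k\to c_0^{-1}\mathbb E(1+\overline X_0)^{-a}.$$

Summation by parts against $k^{ap}$ completes the proof. ∎

In contrast with Theorem 3.2, most accepted steps now violate the monotone test.

**Theorem 3.6.** *For every $a>0$, $M\ge1$ and $r\in[0,1)$, the limit in Theorem 3.5 satisfies*

$$\frac12<I<1-\frac1e,$$

*and neither constant can be improved. For the Li–Fukushima rule, $\mathbb E(1+\overline X_0)^{-a}=e^{-a\gamma}/\Gamma(a+1)$. If moreover $a=1$, then $I=e^{-\gamma}$.*

**Proof.** Put $P_k=1+\overline X_k$. Then $X_k\le P_k$ and $X_1^a=U_1P_0^a$. By stationarity,

$$1-I=\mathbb E[X_0^aP_0^{-a}]=\mathbb E[X_1^aP_1^{-a}]=\mathbb E[U_1(P_0/P_1)^a].$$

The last variable is not constant, and its logarithm has mean $-1$. Jensen's inequality gives $1-I>1/e$.

Since $\mathbb E[X_1^aP_0^{-a}]=1/2$, we also have

$$\frac12-I=\int_1^\infty\mathbb E\Big[X_1^a\big(\mathbf 1\{P_1\le t<P_0\}-\mathbf 1\{P_0\le t<P_1\}\big)\Big]at^{-a-1}dt.$$

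By stationarity, the two crossing events have the same probability. By (10), the first implies $X_1\le t-1/(1-r)$, and the second implies $X_1>t-1/(1-r)$. So the integrand is nonpositive, and it is negative wherever the crossing probability is positive. Such $t$ form a set of positive measure, because $\mathbb P(P_1\ne P_0)>0$. Hence $I>1/2$.

For the Li–Fukushima rule, $X_1=U_1^{1/a}(1+X_0)$, which defines the generalized Dickman law [16, 18]. Its Laplace transform $L$ satisfies $(s^aL)'=as^{a-1}e^{-s}L$, so

$$L(s)=\exp\Big(-a\int_0^s\frac{1-e^{-t}}t\,dt\Big)\sim e^{-a\gamma}s^{-a},\qquad s\to\infty.$$

On the other hand, $\mathbb P(X_1\le x)=x^a\,\mathbb E(1+X_0)^{-a}$ for $0\le x\le1$. This gives $L(s)\sim\Gamma(a+1)\,\mathbb E(1+X_0)^{-a}s^{-a}$, and the stated expectation follows. For $a=1$, we get $I=\mathbb E(1+X_0)^{-1}=e^{-\gamma}$.

Finally, in this case $X_0$ has mean $a$ and variance $a/2$. As $a\to\infty$, $X_0/a\to1$ in probability, so $1-I=\mathbb E(1+1/X_0)^{-a}\to1/e$. As $a\to0$, $(P_0/P_1)^a\to1$ in probability, so $1-I\to1/2$ by bounded convergence. ∎

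## 4 Numerical values

Table 1 evaluates the theorems for the three rules tested in [13], with $\eta_k\sim\eta k^{-1.1}$ and additive noise. The entries come from the formulas above, and no simulations were run.

| Noise | LS2 ($M=1$) | LS3 ($M=10$) | LS4 ($r=0.85$) |
|---|---|---|---|
| Gaussian, $\lim I_K$ | $0$ | $0.491$ | $0.459$ |
| Gaussian, $\lim K^{-1}\log N_K$ | $1$ | $0.018$ | $0.150$ |
| Cauchy, $\lim I_K$ | $0$ | $0.491$ | $0.425$ |
| Cauchy, $\lim K^{-1}\log N_K$ | $1$ | $0.018$ | $0.335$ |
| Uniform, $\lim I_K$ | $0.561$ | in $(\frac12,1-\frac1e)$ | in $(\frac12,1-\frac1e)$ |
| Uniform, order of $N_K$ | $K^{2.1}$ | $K^{2.1}$ | $K^{2.1}$ |

Table 1: Limits on runs with bounded iterates

At the largest noise level, [13] reports $0.07$–$0.16$ for LS2, $0.35$–$0.41$ for LS3 and $0.28$–$0.38$ for LS4. The ordering agrees with the Gaussian row. The comparison can only be qualitative, since those figures come from short, successful runs with multiplicative noise. Our theorems give no rate of convergence for $I_K$, and they assume unlimited backtracking.

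The limits are the same for a constant objective and for ascent directions. A large index in a long noisy run is therefore no evidence of progress, but it does carry information about cost. Under Gaussian noise, $N$ trial measurements buy asymptotically $\frac{M(M+1)}2\log N$ iterations with the max rule and $\frac1{1-r}\log N$ with the average rule. For example, $M=4$ is both more monotone and cheaper than $r=0.85$: its index is $0.45$ and its cost exponent is $0.1$.

The bound on the realized noise assumed in [13] also has a visible effect. With additive Gaussian noise, Theorem 3.3 shows that the accepted noise values tend to $-\infty$ on bounded runs, so no such bound holds. Conditioning the noise on any bounded interval, however wide, changes the limiting index of LS2 from $0$ to $e^{-\gamma}$ and its cost from exponential to polynomial.
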